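# Exact Identifiability Conditions for Dynamic Latent Space Poisson Network Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic latent space Poisson process model, the event rate of a dyad is set by two activity parameters and the distance between two spline trajectories. Jian, Cao and Ward proved that activities and planar trajectories are jointly identified under non-degeneracy conditions when all dyads among at least seven nodes are observed. We determine exactly which sets of observed dyads identify the model for generic trajectories, and exactly which give a nonsingular Fisher information. The criteria are combinatorial and extend beyond the plane. Three nodes suffice, and the number of dyads needed is only slightly larger than the number of nodes. For 60 nodes and 10 cubic basis functions, the minimum is 63 of the 1770 dyads. When all dyads are observed, we also give explicit conditions that need no genericity and strictly weaken the original ones.

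## 1 Introduction

A latent space model (Hoff et al., 2002) turns a network into a map, and the map can be interpreted only if the law of the data determines it. This is delicate when nodes have activity parameters, because two nodes may interact often either by being close or by being active.

The model of Jian, Cao and Ward (2026), hereafter JCW, is a case in point. It was fitted to diplomatic events among 60 economies, and it gives each dyad an independent Poisson process with
$$
\log\lambda_{ij}(t)=\beta_i+\beta_j-\|z_i(t)-z_j(t)\|^2, \tag{1.1}
$$
where the $z_i$ are planar splines. Their main identifiability result, Proposition 3.3 of that paper, assumes $n\ge7$ nodes, observation of every dyad, and a time at which no $n-4$ nodes are collinear. It does not cover smaller networks, or networks in which some dyads are unmonitored or discarded as unreliable.

JCW separate activity from position using the configuration at a single time, as the static literature does. The classical results concern factor analysis (Anderson and Rubin, 1956; Bekker and ten Berge, 1997). For fully observed networks in dimension $d$, Tian et al. (2026) prove generic identifiability when $n>2(d+2)$. With known activities and missing dyads the problem is global rigidity, characterized in the plane by Jackson and Jordán (2005), following Hendrickson (1992) and Connelly (2005). Cruickshank et al. (2023) treat general algebraic measurements. An argument confined to one time needs at least $3n-3$ dyads in the plane, since that is the number of unknowns.

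Less is known about the information carried by motion. Tabaghi et al. (2018) give algorithms for recovering trajectories from distances. Recovery of a single spline from its modulus is studied by Sun (2017) and Chen et al. (2019), who show that it can fail for planar splines, and by Chen and Wang (2023), who also observe the speed. These works have no unknown activities.

This paper makes three contributions.

1. **An exact criterion for joint identifiability.** Theorem 3.3 characterizes the graphs of observed dyads that identify generic parameters against all competitors. For cubic splines it covers dimensions two and three. Proposition 3.4 does the same for the Fisher information.

2. **Weaker conditions for a fully observed network.** Proposition 3.1 contains the result of JCW. Whenever the distance between the two anchor nodes varies, it gives a necessary and sufficient condition for every $n\ge3$.

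3. **The amount of data needed.** The least number of nodes is three. In the plane, with $K$ basis functions, the least number of dyads is about $n+n/(2K)$.

Section 2 sets out the model, Section 3 states the results, and Section 4 applies them to particular designs. Section 5 concludes. Proofs are in the appendices.

## 2 A dynamic latent space model with partially observed dyads

### 2.1 Data structure and notation

Let $V=\{1,\dots,n\}$ with $n\ge3$. The observed dyads are the edges of a simple graph $G=(V,E)$. Each carries a Poisson process on $[0,T]$ with intensity (1.1), where now $z_i(t)\in\mathbb R^d$. A monitored dyad with no events counts as observed.

### 2.2 Functional representation of the trajectories

Let $\mathcal S$ be the space of $C^{p-1}$ splines of degree $p\ge1$ with knots $0=\kappa_0<\dots<\kappa_M=T$. It has dimension $K=M+p$ and B-spline basis $\phi(t)\in\mathbb R^K$. We write
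$$
z_i(t)=C_i\phi(t),\qquad C_i\in\mathbb R^{d\times K},\qquad \mathbf c=(C_1,\dots,C_n),
$$
and $W_e=W_{ij}=C_i-C_j$ for a dyad $e=(i,j)$. In the plane, $z_i=(x_i,y_i)^\top$.

### 2.3 Anchored parameterization

We use two parameter spaces:
$$
\mathcal C_1=\{\mathbf c: z_1\equiv0\},\qquad \mathcal C_0=\{\mathbf c: z_1\equiv0,\ y_2\equiv0\}\quad(d=2).
$$
The first only removes translations, and its symmetry group is $O(d)$. The second is the space of JCW, with symmetry group $\mathbb V_4=\{\operatorname{diag}(\pm1,\pm1)\}$. They need separate treatment because a time-dependent rotation does not preserve splines.

A *competitor* of $(\mathbf c,\beta)$ is a pair $(\mathbf c^*,\beta^*)$ in the same space with the same intensities on $E$. We say that $\beta$ is *identified* if every competitor has $\beta^*=\beta$. The pair $(\mathbf c,\beta)$ is identified if, in addition, $C_i^*=UC_i$ for all $i$ and a single $U$ in the symmetry group.

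A statement holds for *generic* $\mathbf c$ if it holds outside a semialgebraic set of lower dimension, which in particular is Lebesgue null. Competitors are never assumed generic.

## 3 Identifiability

The main argument follows the chain
$$
\text{law of the events}\ \longrightarrow\ \{\lambda_{ij}(\cdot)\}_E\ \longrightarrow\ \{\beta_i+\beta_j,\ W_{ij}\text{ up to }O(d)\}_E\ \longrightarrow\ (\mathbf c,\beta).
$$
The first step is standard for continuous intensities. The second is Proposition 3.2 and the third is Theorem 3.3. We begin with the complete graph, where a direct argument is available.

### 3.1 Identifiability from all dyads

Let $d=2$ and $y=(y_3,\dots,y_n)^\top$. Besides $n\ge7$, JCW assume the following.

- **(A1)** $x_2(t)\ne0$ for all $t$.
- **(A2)** $y(t)\ne0$ for all $t$.
- **(A3)** At some time, no $n-4$ nodes are collinear.

We use weaker forms of the last two conditions.

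- **(A2′)** If $y$ and its first $p-1$ derivatives vanish at an interior knot $\kappa$, then $y\equiv0$ on $[0,\kappa]$ or on $[\kappa,T]$.
- **(A3′)** $n\ge7$, no fixed set of $n-2$ nodes is collinear at all times, and no fixed set of $n-4$ nodes coincides at all times.

**Proposition 3.1.** *Let $G$ be complete, let $n\ge3$, and let $\mathbf c\in\mathcal C_0$ satisfy (A1).*

*(i) Suppose $x_2$ is not constant. Then $\beta$ is identified if and only if some $y_j$ is not constant or at least three of the $y_j$ are nonzero.*

*(ii) Under (A3′), $\beta$ is identified whether or not $x_2$ is constant.*

*(iii) If $\beta$ is identified, then $(\mathbf c,\beta)$ is identified if and only if (A2′) holds.*

Parts (ii) and (iii) imply the joint identifiability theorem of JCW. Part (ii) adapts the rank argument of JCW and of Anderson and Rubin (1956), and (A2′) is a vector form of the nonseparability condition of phase retrieval (Sun, 2017; Chen et al., 2019). Part (i) shows that motion can replace both (A3) and the bound $n\ge7$. Three nodes are the fewest possible, since two nodes reveal only $\beta_1+\beta_2$.

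### 3.2 Identifiability from a single dyad

The remaining results use two conditions on the basis.

- **(B1)** $2\le d\le p$ and $K\ge(d-1)p+d+2-\binom d2$.
- **(B2)** $d\le3$, or $d-1$ divides $K$.

For cubic splines these say that $d=2$ and $K\ge6$, or $d=3$ and $K\ge8$. JCW use cubic splines with $K=10$.

**Proposition 3.2.** *Under (B1), a generic $w\in\mathcal S^d$ has the following properties.*

*(i) If $w^*\in\mathcal S^d$ and $\|w^*\|^2-\|w\|^2$ is constant, then the constant is zero and $w^*=Uw$ for a fixed $U\in O(d)$.*

*(ii) If $h\in\mathcal S^d$ and $w^\top h$ is constant, then $h=\Omega w$ for a fixed skew-symmetric $\Omega$.*

One dyad therefore separates $\beta_i+\beta_j$ from distance. It also determines the whole relative trajectory up to one orthogonal matrix. The restriction $d\le p$ is needed: if $d>p$, the path after a knot $\kappa$ can be reflected in a linear hyperplane containing $w(\kappa),\dots,w^{(p-1)}(\kappa)$.

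### 3.3 Joint identifiability

It remains to decide when the orthogonal matrices of different dyads must agree. For an edge set $F$, let $\nu(F)$ be its cycle rank, that is, edges minus vertices plus components. For a partition $\Pi=\{E_1,\dots,E_s\}$ of $E$ into nonempty classes, put
$$
\gamma(\Pi)=\nu(E)-\sum_{k=1}^s\nu(E_k),\qquad L=\frac{2K}{d-1}.
$$
Condition (B1) gives $K\ge\binom{d+1}2+2\ge4(d-1)$, so under (B1) and (B2) the number $L$ is an integer and $L\ge8$. Consider two conditions on $G$.

- **(P)** $L\gamma(\Pi)\ge s$ for every partition of $E$ into $s\ge2$ classes.
- **(P⁻)** $L\gamma(\Pi)\ge s-1$ for every such partition.

Rotating the classes relative to one another offers $\binom d2(s-1)$ parameters, while closing the cycles imposes $\binom d2L\gamma(\Pi)$ equations. Condition (P) asks that the equations always outnumber the parameters. Our main result is that this count is exact.

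**Theorem 3.3.** *Assume (B1) and (B2), and let $n\ge3$.*

*(i) If $G$ is connected, is not bipartite and satisfies (P), then $(\mathbf c,\beta)$ is identified for generic $\mathbf c\in\mathcal C_1$ and every $\beta$. If any of these conditions fails, then for generic $\mathbf c\in\mathcal C_1$ it is identified for no $\beta$.*

*(ii) Let $d=2$ and $(1,2)\in E$. The same statement holds on $\mathcal C_0$, with the further condition that $G-\{1,2\}$ be connected.*

The weaker inequality governs the Fisher information
$$
\mathcal I=\sum_{e\in E}\int_0^T\nabla\log\lambda_e\,(\nabla\log\lambda_e)^\top\lambda_e\,dt .
$$
Call $\mathcal I$ *regular* if it is positive definite on $\mathcal C_0\times\mathbb R^n$, or, on $\mathcal C_1\times\mathbb R^n$, if its kernel consists only of the $\binom d2$ directions of global rotation.

**Proposition 3.4.** *Assume (B1) and (B2), and in the case of $\mathcal C_0$ let $(1,2)\in E$. For generic $\mathbf c$ and every $\beta$, the matrix $\mathcal I$ is regular if and only if $G$ is connected, is not bipartite and satisfies (P⁻).*

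Condition (P⁻) is the count for parallel redrawings in $\mathbb R^L$ (Whiteley, 1996), and our proof reduces to that problem through a theorem of Lovász (1977). For Theorem 3.3 we also use the tangency principle of Connelly (2005) and a parity argument in the manner of Hendrickson (1992) and Gortler et al. (2010).

## 4 Application to observation designs

**Proposition 4.1.** *Assume (B1) and (B2).*

*(i) Every 3-connected graph satisfies (P). If $n\le L$, a connected graph satisfies (P) if and only if it is 2-connected.*

*(ii) The $n$-cycle satisfies (P) if and only if $n\le L$, and (P⁻) if and only if $n\le L+1$.*

*(iii) Let $d=2$ and $n\ge2K-1$. In either setting of Theorem 3.3, the least number $e_{\min}$ of dyads that gives generic identifiability satisfies*
$$
n-1+\Big\lceil\frac{n-1}{2K-1}\Big\rceil\ \le\ e_{\min}\ \le\ n-1+\Big\lceil\frac{n-1}{2K-2}\Big\rceil .
$$

In particular, a fully observed network is generically identified for every $n\ge3$, in every dimension covered by the theorem. For the dimensions of the JCW application, $n=60$ and $K=10$, both bounds equal 63. Identification at a single time would need at least 177 dyads.

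With the same basis in the plane, an odd cycle identifies the model up to length 19. The cycle of length 21 has positive definite Fisher information on $\mathcal C_0\times\mathbb R^n$ and yet does not identify the model.

## 5 Conclusion

The spline representation is itself a source of identification. It lets each dyad separate activity from distance, after which a count on the observed graph decides whether the trajectories fit together uniquely.

Some cases remain open. Proposition 3.1 gives only a sufficient condition when $x_2$ is constant, and we do not know whether (B2) can be dropped for $d\ge4$. The results also concern uniqueness only, and designs near the minimum may give imprecise estimates.

## Appendix A. Proofs for Section 3

Write $\mu=\binom d2$, so that $dK=\mu L$, and let $\mathfrak{so}(d)$ denote the skew-symmetric matrices. We use standard dimension theory for semialgebraic sets (Bochnak et al., 1998), including two facts about a polynomial map $g$ on a real vector space whose Jacobian has maximal rank $r$.

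- **(G1)** The image of $g$ has dimension $r$, and a generic point is not mapped into a given semialgebraic set of dimension less than $r$.
- **(G2)** If $u$ is generic and $g(u^*)=g(u)$, then $\operatorname{im}dg(u^*)\subseteq\operatorname{im}dg(u)$.

The second is Connelly's principle. By (G1), the image of $g$ is an $r$-dimensional manifold near $g(u)$. Its tangent space there equals $\operatorname{im}dg(u)$ and contains $\operatorname{im}dg(u^*)$.

### A.1 Proof of Proposition 3.1

Take a competitor and put $a=\beta^*-\beta$. Then $\|z_i^*-z_j^*\|^2=\|z_i-z_j\|^2+a_i+a_j$ for $i\neq j$, and polarization at node 1 gives
$$
z_i^{*\top}z_j^*=z_i^\top z_j+a_1+a_i\delta_{ij},\qquad i,j\ge2. \tag{A.1}
$$

(i) If a product of two polynomials is a nonzero constant, both are constant. Apply this to $(x_2^*-x_2)(x_2^*+x_2)=a_1+a_2$ on a knot interval where $x_2$ varies. It gives $a_1+a_2=0$. By (A1) and a global sign change we may take $x_2^*=x_2$. For $j\ge3$, (A.1) now reads $x_2(x_j^*-x_j)=a_1$. Hence $a_1=a_2=0$ and $x_j^*=x_j$, and
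$$
y_j^*y_k^*=y_jy_k+a_j\delta_{jk},\qquad j,k\ge3. \tag{A.2}
$$
If $y_j$ is not constant, the same polynomial argument gives $a_j=0$. If $y_j,y_k,y_l$ are nonzero constants with distinct indices, then $y_j^{*2}=(y_j^*y_k^*)(y_j^*y_l^*)/(y_k^*y_l^*)=y_j^2$, and again $a_j=0$. In either case, take a time with $y_j\ne0$. There $y_j^*=\pm y_j$, so (A.2) gives $y^*=\pm y$ and then $a=0$.

Conversely, suppose all $y_j$ are constant and at most two are nonzero. If exactly two are nonzero, double one and halve the other. Otherwise increase a largest $|y_j|$. The products $y_jy_k$ with $j\ne k$ are unchanged, so $a_j=y_j^{*2}-y_j^2$ defines a competitor with $a\ne0$.

(ii) Suppose $S=\{i:a_i\ne0\}$ is nonempty. With $Q=I-n^{-1}\mathbf1\mathbf1^\top$, the matrix $Q\operatorname{diag}(a)Q$ is the difference of the two centered Gram matrices, so it has rank at most 4. Its rank is at least $|S|-2$. Thus $|S|\le6$, and some node $o$ has $a_o=0$.

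Fix $t$ and center both configurations at $o$. Their Gram matrices then differ by $\operatorname{diag}(a)$. After an orthogonal map, $z_i^*=z_i$ for $i\notin S$. Let $r(t)$ be the dimension of the span of these vectors. For $k\in S$, the vectors $z_k^*$ and $z_k$ have the same projection on this span. So $\operatorname{diag}(a_k)_{k\in S}$ is a difference of two Gram matrices of rank at most $2-r(t)$, and
$$
|S|\le2\{2-r(t)\}\quad\text{for every }t.
$$
If $|S|\le2$, the nodes outside $S$ are always collinear. Otherwise $|S|\le4$ and they always coincide. Both contradict (A3′).

(iii) With $a=0$, (A1) lets us take $x_j^*=x_j$ for all $j$. By (A.2), $y^*=\pm y$ with one sign on each knot interval. Suppose two intervals on which $y\not\equiv0$ have opposite signs, and choose a closest such pair. They are adjacent or separated by intervals on which $y\equiv0$. In both cases, smoothness forces $y$ and its first $p-1$ derivatives to vanish at a knot between them, so (A2′) fails.

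Conversely, if (A2′) fails at $\kappa$, changing the sign of $y$ after $\kappa$ gives a competitor outside the $\mathbb V_4$-orbit. ∎

### A.2 Proof of Proposition 3.2

Let $P_1,\dots,P_M$ be the polynomial pieces of $w$, and put $\tau_l=(t-\kappa_l)^p$. Then $P_{l+1}=P_l+b_l\tau_l$ with $b_l\in\mathbb R^d$, and $(P_1,b_1,\dots,b_{M-1})$ are linear coordinates on $\mathcal S^d$. Call $w$ *admissible* if:

(a) $\|P_1\|^2$ is a regular value of the map $(P,a)\mapsto\|P\|^2-a$ into the polynomials of degree at most $2p$;

(b) for all $l$ and $j$, the $d$ components of $P_l$ together with $\tau_j$ are linearly independent.

The map $P\mapsto\|P\|^2$ has surjective differential at $(1,t^p,0,\dots,0)$, so (a) is generic by Sard's theorem and (G1). Condition (b) is generic because $d\le p$.

Consider triples $(w,w^*,a)$ with $w$ admissible and $\|w^*\|^2-a=\|w\|^2$. Subtracting the identities on consecutive intervals and dividing by $\tau_l$ gives
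$$
2b_l^{*\top}P_l^*-2b_l^\top P_l+(\|b_l^*\|^2-\|b_l\|^2)\tau_l=0. \tag{A.3}
$$
If $P_l^*=UP_l$ with $U\in O(d)$, then (b) gives $b_l^*=Ub_l$, so $P_{l+1}^*=UP_{l+1}$. The same argument runs backwards. Hence either $w^*=Uw$, or $P_l^*\notin O(d)P_l$ for every $l$. Call the triple *bad* in the second case, and let $X_l$ be the set of restrictions of bad triples to the first $l$ intervals.

By (a), $\dim X_1\le2d(p+1)-2p$. We claim that each fiber of $X_{l+1}\to X_l$ has dimension at most $d-1$. By (b), equation (A.3) determines $b_l$ from $b_l^*$. It also forces $b_l^{*\top}P_l^*$ into the span of $\tau_l$ and the components of $P_l$. Either this confines $b_l^*$ to a proper subspace, or $P_l^*=AP_l+u\tau_l$ for some matrix $A$ and vector $u$. In the latter case (A.3) becomes
$$
b_l=A^\top b_l^*,\qquad 2u^\top b_l^*+\|b_l^*\|^2-\|A^\top b_l^*\|^2=0.
$$
The last equation is nontrivial unless $u=0$ and $A\in O(d)$, which badness excludes. This proves the claim. By (B1),
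$$
\dim X_M\le2d(p+1)-2p+(M-1)(d-1)=dK+(d-1)p+d+1-K<dK+\mu .
$$
The group $O(d)$, of dimension $\mu$, acts freely on those $w^*$ whose components are linearly independent, and it preserves badness. So a generic $w$ belongs to no bad triple with such a $w^*$.

It follows that, near a generic $(w,0)$, the fiber of $\Theta(w,a)=\|w\|^2-a$ is the $O(d)$-orbit. The rank of $d\Theta$ does not depend on $a$. The constant rank theorem therefore gives (ii) and shows that the maximal rank is $dK+1-\mu$.

Finally, a spline $w^*$ with dependent components can be rotated so that its last component is zero. The values $\Theta(w^*,a)$ of such splines form a set of dimension at most $(d-1)K+1<dK+1-\mu$. This set is invariant under adding constants, so by (G1) it does not contain $\|w\|^2$ for generic $w$. This proves (i). ∎

### A.3 Two lemmas on blocks

A *block* is a set of at least two nodes. The incidence graph of a family $\mathcal B$ of blocks joins each block to the nodes it contains. Let $\nu(\mathcal B)$ be its cycle rank, which agrees with the earlier notation when the blocks are edges. Put
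$$
\varepsilon(\mathcal B)=L\nu(\mathcal B)-|\mathcal B|+1,\qquad \sigma(\mathcal B)=\max\sum_k\varepsilon(\mathcal B_k),
$$
where the maximum is over partitions of $\mathcal B$ into nonempty subfamilies. A single block has $\varepsilon=0$, so $\sigma\ge0$.

A nonempty family is *critical* if any two blocks share at most one node, $\varepsilon(\mathcal B)>0$, and every nonempty proper subfamily has $\varepsilon\le0$. A *joint* is a node in at least two blocks, and a *hinge* is a node in exactly two.

**Lemma A.1.** *Let $\mathcal B$ be critical.*

*(i) There are at least three hinges, and no block contains them all.*

*(ii) If a hinge is replaced by a new node in one of its two blocks, the resulting family $\mathcal B'$ has $\sigma(\mathcal B')=0$.*

*Proof.* Put $s=|\mathcal B|$ and $\nu=\nu(\mathcal B)$. Since $L\nu\ge s$, the incidence graph has a cycle, so $s\ge3$. Let there be $q$ joints, let $B$ contain $k_B$ of them, and let joint $v$ lie in $\delta_v$ blocks. With $N=\sum k_B=\sum\delta_v$, we have $\nu\ge N-s-q+1$ and $q\le N/2$.

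Criticality gives $L\nu(\mathcal B\setminus\{B\})\le s-2$. Deleting $B$ lowers $\nu$ by at most $\max(k_B-1,0)$, so every $k_B\ge2$. Deleting a block with the least value $k$ of $k_B$ gives
$$
\frac{s-2}{L}\ \ge\ \frac{ks}2-s+1-(k-1)=\frac{(k-2)(s-2)}2 .
$$
Hence $k=2$, and the same deletion shows that
$$
L(\nu-1)\le s-2. \tag{A.4}
$$

(i) Let $q_2$ be the number of hinges. We have
$$
\sum_B(k_B-2)+\sum_v(\delta_v-2)\le2(\nu-1),\qquad 2s\le N\le2q_2+3\sum_v(\delta_v-2).
$$
For every block $B$, these inequalities and (A.4) give
$$
q_2-k_B\ge s-2-3(\nu-1)\ge(s-2)(1-3/L)>0 .
$$

(ii) An incidence at a hinge lies on a cycle. Otherwise $\mathcal B$ would split into two nonempty subfamilies whose cycle ranks add up to $\nu$, giving $\varepsilon(\mathcal B)=\varepsilon(\mathcal B_1)+\varepsilon(\mathcal B_2)-1<0$. So $\nu(\mathcal B')=\nu-1$, and $\varepsilon(\mathcal B')<0$ by (A.4). The cycle ranks of proper subfamilies do not increase, so they still have $\varepsilon\le0$. ∎

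A *stress* of $(\mathcal B,\mathbf c)$ is an array of matrices $F_{B,i}\in\mathbb R^{d\times K}$, for $i\in B\in\mathcal B$, such that for all nodes and blocks
$$
\sum_{B\ni i}F_{B,i}=0,\qquad \sum_{i\in B}F_{B,i}=0,\qquad \sum_{i\in B}\big(F_{B,i}C_i^\top-C_iF_{B,i}^\top\big)=0. \tag{A.5}
$$

**Lemma A.2.** *Let $\mathbf c$ be generic in $\mathcal C_1$ or in $\mathcal C_0$.*

*(i) The stresses form a space of dimension $\mu\sigma(\mathcal B)$.*

*(ii) If $\mathcal B$ is critical and $v\in B$ is a hinge, some stress has $\operatorname{rank}F_{B,v}=d$.*

*Proof.* **Step 1: a lower bound.** The first two conditions in (A.5) define the circulations on the incidence graph, a space of dimension $\mu L\nu(\mathcal B)$. For a circulation, the left sides of the third condition sum to zero over $B$, so that condition adds at most $\mu(|\mathcal B|-1)$ equations. Applying this to each part of a partition shows that the dimension is at least $\mu\sigma(\mathcal B)$ for every $\mathbf c$.

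**Step 2: a scalar problem.** Given $\xi_i\in\mathbb R^L$, a *scalar stress* is an array $f_{B,i}\in\mathbb R^L$ that satisfies the first two conditions in (A.5) and $\sum_{i\in B}f_{B,i}^\top\xi_i=0$ for each $B$.

We use the following theorem of Lovász (1977); Raz and Wigderson (2019, Sections 5 and 7) give a full proof. For finitely many nonzero subspaces $\mathcal F_B$ of a real vector space and a generic hyperplane $\mathcal H$,
$$
\dim\sum_B(\mathcal F_B\cap\mathcal H)=\min\sum_k\Big(\dim\sum_{B\in\mathcal B_k}\mathcal F_B-1\Big),
$$
where the minimum is over partitions of the family.

Take $\mathcal F_B\subset(\mathbb R^L)^V$ to be the arrays supported on $B$ with sum zero, and take $\mathcal H=\xi^\perp$. Then
$$
\dim\sum_{B\in\mathcal B_k}\mathcal F_B=\sum_{B\in\mathcal B_k}\dim\mathcal F_B-L\nu(\mathcal B_k).
$$
The scalar stresses are the kernel of the summation map on $\bigoplus_B(\mathcal F_B\cap\mathcal H)$. For generic $\xi$ they therefore have dimension $\sigma(\mathcal B)$.

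In case (ii) there is thus a nonzero scalar stress $f$. It has $f_{B,v}\ne0$. Otherwise it would be a nonzero scalar stress of $\mathcal B'$ for every position of the new node, contrary to Lemma A.1(ii).

Scalar stresses are preserved by translating $\xi$, and by $(\xi_i,f_{B,i})\mapsto(A\xi_i,A^{-\top}f_{B,i})$ for invertible $A$. The latter action is transitive on pairs of nonzero vectors with a given inner product. With $e_l$ the standard basis, we may therefore keep the dimension $\sigma(\mathcal B)$ and arrange that
$$
\xi_1=0,\qquad \xi_2\in e_1+\mathbb Re_3,\qquad\text{and, in case (ii),}\quad f_{B,v}=e_2-e_3. \tag{A.6}
$$

**Step 3: a special configuration.** We construct $T_1,\dots,T_L\in\mathbb R^{d\times K}$ for which
$$
\Psi(F)=\big(FT_l^\top-T_lF^\top\big)_{l=1}^L
$$
is an isomorphism onto $\mathfrak{so}(d)^L$. The dimensions agree, so injectivity suffices.

Split the $K$ columns into groups of $d-1$. If $d=3$ and $K$ is odd, let the last group have three columns. To each group of width $d-1$ assign two consecutive matrices $T_l$, zero outside the group and equal on it to
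$$
J_1=\begin{pmatrix}I_{d-1}\\0\end{pmatrix},\qquad J_2=\begin{pmatrix}0\\I_{d-1}\end{pmatrix}.
$$
Encode the corresponding part of $F$ as a polynomial $F(u,u')=\sum F_{ab}u^{a-1}u'^{\,b-1}$. If $\Psi(F)=0$, then both $F(u,u')$ and $u'F(u,u')$ are symmetric. Hence $(u-u')F(u,u')=0$, and this part of $F$ vanishes.

To the exceptional group assign $I_3$, $\operatorname{diag}(1,2,3)$ and the matrix of a 3-cycle. These force its part of $F$ to be symmetric, then diagonal, then zero. We have used $L$ matrices, and $\Psi$ is injective.

Set $C_i=\sum_l\xi_{il}T_l$. By (A.6), this configuration lies in $\mathcal C_1$. When $d=2$ it lies in $\mathcal C_0$, because $T_1$ and $T_3$ have zero second row. The third condition in (A.5) becomes
$$
\sum_{i\in B}\sum_l\xi_{il}\Psi_l(F_{B,i})=0 .
$$
So $\Psi$ identifies the stresses with the tensor product of the scalar stresses and $\mathfrak{so}(d)$, which has dimension $\mu\sigma(\mathcal B)$.

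In case (ii), take the stress $f\otimes\Xi$ with $\Xi=J_1J_2^\top-J_2J_1^\top$. Since $\Psi(T_1+T_4)=(e_2-e_3)\otimes\Xi$, it has $F_{B,v}=T_1+T_4=(J_1\ J_2\ 0)$, which has rank $d$.

**Step 4: generic configurations.** By Step 1, the linear system (A.5) attains its maximal rank at the special configuration. This proves (i). By Cramer's rule, a stress there extends to a family of stresses that is rational in $\mathbf c$. A nonzero $d\times d$ minor of $F_{B,v}$ then remains nonzero for generic $\mathbf c$, which proves (ii). ∎

### A.4 Proof of Proposition 3.4

A direction $(H,\alpha)$ lies in $\ker\mathcal I$ exactly when it leaves all observed log intensities unchanged to first order. If $G$ is disconnected, translating a component that does not contain node 1 gives $dK>\mu$ such directions. Assume now that $G$ is connected.

By Proposition 3.2(ii), the kernel is described by
$$
\alpha_i+\alpha_j=0,\qquad H_i-H_j=\Omega_eW_e\ \text{ for some }\Omega_e\in\mathfrak{so}(d),\qquad e=(i,j)\in E.
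$$
On $\mathcal C_0$, the anchor dyad needs a separate argument. Its equation is $2x_2h=\alpha_1+\alpha_2$, where $h$ is the perturbation of $x_2$. A generic $x_2$ varies on every knot interval, so $\alpha_1+\alpha_2=0$ and $h=0$. The description therefore holds with $\Omega_{12}=0$.

The equations for $\alpha$ force $\alpha=0$ if and only if $G$ is not bipartite. For $H$, consider the map $(\Omega_e)\mapsto(\Omega_eW_e)$ into the space of edge arrays modulo arrays of differences. The target has dimension $\mu L\nu(E)$. The annihilator of the image consists of the circulations $(F_e)$ with every $F_eW_e^\top$ symmetric, which are the stresses of the family $E$. By Lemma A.2(i), the kernel has dimension
$$
\mu|E|-\mu L\nu(E)+\mu\sigma(E)=\mu\{1+\sigma(E)-\varepsilon(E)\}.
$$
This kernel contains the constant arrays. In both parameter spaces, regularity requires exactly that it contain nothing else, that is, $\sigma(E)=\varepsilon(E)$. Since $\varepsilon(E)-\sum_k\varepsilon(E_k)=L\gamma(\Pi)-(s-1)$, this is (P⁻). ∎

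### A.5 Proof of Theorem 3.3

**Sufficiency.** Only finitely many families of blocks and polynomial maps can arise below, so we take $\mathbf c$ generic for all of them. In particular, $W_{ij}$ has rank $d$ for every pair of nodes, except for the anchor pair on $\mathcal C_0$. Let $(\mathbf c^*,\beta^*)$ be a competitor, and put $a=\beta^*-\beta$.

*Step 1: activities.* Proposition 3.2 gives
$$
a_i+a_j=0,\qquad W_e^*=U_eW_e\ \text{ with }U_e\in O(d),\qquad e=(i,j)\in E.
$$
For the anchor dyad on $\mathcal C_0$, the polynomial argument of Section A.1 gives $a_1+a_2=0$ and $x_2^*=\pm x_2$ on each knot interval. The signs agree, because a generic $x_2$ is nonzero at the knots. After a global sign change we may take $U_{12}=I$. Since $G$ is connected and not bipartite, $a=0$.

*Step 2: blocks.* On $\mathcal C_1$, group the edges by the value of $U_e$ and split each group into connected components. This gives a partition $\Pi$. The node sets of its classes are called *ordinary* blocks, and each carries a matrix $U_B$.

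On $\mathcal C_0$, put $R=\operatorname{diag}(1,-1)$. First set aside the component $E_0$ that contains $(1,2)$ in the subgraph of edges with $U_e\in\{I,R\}$. Call its node set $B_0$, and note that $x_i^*=x_i$ on $B_0$. Then partition the remaining edges into ordinary blocks as before.

Two ordinary blocks that meet have different matrices. They cannot share two nodes $i,j$, since $W_{ij}$ has rank $d$ unless $\{i,j\}$ is the anchor pair, which the following argument excludes. Suppose an ordinary block $B$ contains two nodes $i,j\in B_0$. Then
$$
x_i-x_j=(U_B)_{11}(x_i-x_j)+(U_B)_{12}(y_i-y_j).
$$
Generically $x_i-x_j$ is not a multiple of $y_i-y_j$, even for the anchor pair. So $(U_B)_{11}=1$ and $U_B\in\{I,R\}$, which contradicts the definition of $E_0$. Hence any two blocks share at most one node.

*Step 3: there is only one block.* Suppose there are $s\ge2$ blocks. The classes and $G$ are connected, so the incidence graph has cycle rank $\sum_B|B|-s-n+1=\gamma(\Pi)$. By (P), the family of blocks has $\varepsilon>0$, and so it contains a critical subfamily $\mathcal B$.

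By Lemma A.1(i), $\mathcal B$ has a hinge $v\notin\{1,2\}$, which we choose outside $B_0$ if $B_0\in\mathcal B$. Its two blocks $B'$ and $B''$ are ordinary. By Lemma A.2(ii), there is a stress $F$ with $\operatorname{rank}F_{B',v}=d$.

For each $B\in\mathcal B$ we construct a polynomial map $g_B$ with $g_B(\mathbf c^*)=g_B(\mathbf c)$, and a linear functional $\Lambda_B$ such that, for all $H$ in the parameter space,
$$
\Lambda_B\big(dg_B(\mathbf c)H\big)=\sum_{i\in B}\langle F_{B,i},H_i\rangle. \tag{A.7}
$$

For an ordinary block, fix $o\in B$. Concatenate the matrices $C_i-C_o$ for $i\in B\setminus\{o\}$ to form $W_B$, and the corresponding $F_{B,i}$ to form $F_B$. The matrix $W_B$ has full row rank, and $F_BW_B^\top$ is symmetric by (A.5). Hence $F_B=W_BS_B$ for a symmetric $S_B$, as one sees by changing basis so that $W_B=(I\ 0)$. Take $g_B=W_B^\top W_B$ and $\Lambda_B(Y)=\frac12\operatorname{tr}(S_BY)$. Then (A.7) holds. Since $W_B^*=U_BW_B$, we also have
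$$
\Lambda_B\big(dg_B(\mathbf c^*)H\big)=\sum_{i\in B}\langle U_BF_{B,i},H_i\rangle. \tag{A.8}
$$

For $B_0$, let $g_{B_0}$ record the functions $x_i$ for $i\in B_0$ and $(y_i-y_j)^2$ for $(i,j)\in E_0$. Off the anchor dyad, a generic $y_i-y_j$ has finitely many zeros. As $E_0$ is connected, $dg_{B_0}(\mathbf c)H=0$ forces $H_i=0$ on $B_0$. The right side of (A.7) therefore factors through this differential, which gives $\Lambda_{B_0}$.

The sum of (A.7) over $\mathcal B$ is zero, by (A.5). Applying (G2) to $(g_B)_{B\in\mathcal B}$ gives $\sum_B\Lambda_B(dg_B(\mathbf c^*)H)=0$ for all $H$. Take $H$ supported at $v$, so that only $B'$ and $B''$ contribute. By (A.8) and $F_{B'',v}=-F_{B',v}$,
$$
(U_{B'}-U_{B''})F_{B',v}=0 .
$$
Since $F_{B',v}$ has rank $d$, we get $U_{B'}=U_{B''}$, a contradiction. So $s=1$, which proves sufficiency on $\mathcal C_1$.

*Step 4: reflections on $\mathcal C_0$.* Now $E_0=E$. Thus $x_i^*=x_i$ for all $i$, and $y_i^*-y_j^*=\epsilon_e(y_i-y_j)$ with $\epsilon_e=\pm1$ on each edge. Contract the edge $(1,2)$. The resulting multigraph has no cut vertex, because $G-\{1,2\}$ is connected and a cut vertex of $G$ would give a partition with $s=2$ and $\gamma=0$. So any two of its edges lie on a common cycle, possibly of length two.

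If the signs varied along a cycle, summing around it would give a linear relation among the $y_i$ with nonzero coefficients at two or more vertices. One of these is not the contracted vertex, so genericity excludes the relation. All signs therefore agree, and $\mathbf c^*$ lies in the $\mathbb V_4$-orbit of $\mathbf c$.

**Necessity.** Suppose $G$ is disconnected, is bipartite or violates (P⁻). By Proposition 3.4 and the constant rank theorem, the competitors of a generic parameter contain a manifold of larger dimension than its orbit. On $\mathcal C_0$, if $G-\{1,2\}$ is disconnected, reflecting one component in the first axis gives a competitor outside the orbit.

It remains to treat a connected graph that satisfies (P⁻) and has a partition with $s\ge2$ and $L\gamma(\Pi)=s-1$. On $\mathcal C_0$, number the classes so that $(1,2)\in E_1$. Put $U_1=I$, and for $U_2,\dots,U_s\in SO(d)$ consider the edge array equal to $U_kW_e$ on $E_k$.

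Its oriented sum vanishes around every cycle contained in one class. These cycles span a subspace of codimension $\gamma(\Pi)$ in the cycle space. Taking sums over a basis of a complement defines a smooth map
$$
\Phi:SO(d)^{s-1}\to\mathbb R^{dK\gamma(\Pi)}
$$
between manifolds of equal dimension. At a zero of $\Phi$ the array consists of differences $C_i^*-C_j^*$, and so it defines a competitor in the same parameter space.

The identity is a zero. It is a regular point, because by Section A.4 only constant arrays $(\Omega_e)$ solve the linearized equations, and $U_1$ is fixed. If it were the only zero, then $0$ would be a regular value with one preimage. But the domain is compact, so $\Phi$ is not onto and its degree modulo 2 is zero (Milnor, 1965, §4). Hence there is a second zero.

Suppose the corresponding competitor had $C_i^*=UC_i$ for all $i$. Then $U=U_k$ for $k\ge2$, so $U\in SO(d)$. Also $UW_e=W_e$ on $E_1$, where $W_e$ has rank at least $d-1$. This forces $U=I$, so the zero would be the identity. The competitor therefore lies outside the orbit. ∎

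## Appendix B. Proof of Proposition 4.1

We first show that (P) is preserved when a connected graph $G_0$ is extended by an *ear* of length at most $L-1$. An ear is a path with distinct endpoints in $G_0$ whose edges and interior nodes are new. A single edge satisfies (P) vacuously.

Take a partition of the extended graph into $s\ge2$ classes. Let its restriction to $G_0$ have $s_0$ classes and value $\gamma_0$. The ear raises the total cycle rank by one. If it lies within a class that meets $G_0$, then $s=s_0$ and $\gamma\ge\gamma_0$. Otherwise $\gamma=\gamma_0+1$ and $s\le s_0+L-1$, while $s_0\le L\gamma_0+1$. In both cases $s\le L\gamma$.

(i) A 2-connected graph is built from an edge by adding ears of length at most $n-1$, and (P) excludes cut vertices. This proves the second assertion.

For the first, we use a count in the style of Lovász and Yemini (1982). Splitting a class into components preserves $\gamma$ and increases $s$, so assume the classes are connected. With joints counted as in Lemma A.1, $\gamma=N-s-q+1$.

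By 3-connectivity, a class with at most two joints is either a single edge or contains all edges but one. In the latter case $s=2$ and $\gamma=1$, as required. Otherwise every $k_B\ge2$, with equality only for single edges, and
$$
L\gamma-s=L+\sum_{\text{joints }v}\Big\{L(\delta_v-1)-(L+1)\sum_{B\ni v}\frac1{k_B}\Big\}.
$$
If $\delta_v\ge3$, the term in braces is at least $(L-3)/2$. If $\delta_v=2$, the two classes are not both single edges, since $G$ has minimum degree at least three. The term is then at least $L-\frac56(L+1)>0$. So (P) holds.

(ii) Every partition of a cycle into $s\ge2$ classes has $\gamma=1$, and $s$ can be as large as $n$.

(iii) The partition into single edges gives $2K(|E|-n+1)\ge|E|$, which is the lower bound.

For the upper bound, start with a cycle of length $2K-1$ through the edge $(1,2)$. Between two fixed nodes of this cycle other than 1 and 2, attach as few ears as possible, each with at most $2K-2$ new nodes, until there are $n$ nodes. The graph satisfies (P), is not bipartite, and remains connected after nodes 1 and 2 are deleted. Its cycle rank is $\lceil(n-1)/(2K-2)\rceil$. ∎
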